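\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{booktabs,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\Eloc}{\mathcal E_{\mathrm{loc}}}
\newcommand{\Dcoh}{\Delta_{\mathrm{coh}}}
\newcommand{\Aact}{\mathcal A}
\newcommand{\Qcoh}{\mathscr Q}
\newcommand{\mubar}{\overline\mu}
\newcommand{\dd}{\mathrm d}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\bigl\langle #1\bigr\rangle}
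\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\Fl}{Fl}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Curvature Bounds for the Cost of Coherence\\
in Conditional Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the curvature bounds of Wang,
Zhang, and Zhou for random Sobolev maps with a prescribed two-parameter
family of marginals. Their lower bound combines an energy identity with
a curvature identity, and they prove the two by different methods. We
show that both are instances of one integration by parts, valid for
every compactly supported one-form. Barycentric fluxes, fibrewise
disintegration, measurable representatives, and approximation of the
Sobolev maps then drop out of the proof. The upper bound on small squares
reduces to the fundamental theorem of calculus. As a by-product, we show
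that the least excess energy on a square of half-side $r$ is
$\frac12T\kappa^2r^4+o(r^4)$, where $\kappa$ is the $L^2$ norm of the
curvature at the centre and $T$ is the torsional rigidity of $(-1,1)^2$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
When probability measures depend on two parameters, the cheapest way to
move mass in one direction may be incompatible with the cheapest way to
move it in the other. Wang, Zhang, and Zhou \cite{WZZ} estimated the
resulting loss of energy in terms of a curvature. Our aim is to prove
their estimates with as little machinery as possible.

With a single parameter there is no loss, by the superposition principle
\cite{AGS,Lisini}. Brenier \cite{Brenier} asked whether this persists for
several parameters. Lavenant showed that it does not, described the local
obstruction \cite[Section~5]{Lavenant2019}, and later compared the two
energies as liftings of the Dirichlet integral \cite{Lavenant2024}. The
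quantitative bounds considered here are those of \cite{WZZ}, and we know
of no other proof of them.

Let $\mu_y$, $y=(s,t)\in U\subset\R^2$, be the conditional laws of a
smooth density given two statistics, and let $v_s,v_t$ be the
least-energy velocities in the two parameter directions. For a random map
$\sigma$ such that $\sigma(y)$ has law $\mu_y$, write $\langle\cdot\rangle$
for the expected integral over $U$. The coherence gap is
\[
 \Dcoh=\inf_\sigma\ \tfrac12\av{|\partial_s\sigma|^2+|\partial_t\sigma|^2
                  -|v_s(\sigma)|^2-|v_t(\sigma)|^2}.
\]
The main theorem of \cite{WZZ}, their Theorem~2.6, bounds $\Dcoh$ from
below in terms of $\Omega=[v_s,v_t]$. Their Theorem~2.8 deduces that the
gap has order $r^4$ on a square of half-side $r$ with a nonflat centre.
We prove both statements in full, as Theorems~\ref{thm:bound}
and~\ref{thm:quartic}.

The proof uses one identity. If $R_i=\partial_i\sigma-v_i(\sigma)$, then
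\emph{every} compactly supported $C^1$ one-form $\theta$ satisfies
\begin{equation}
 \int_U\int\theta(\Omega)\dif\mu_y\dif y
 =\av{\dd\theta(v_s,R_t)+\dd\theta(R_s,v_t)+\dd\theta(R_s,R_t)}.
 \label{eq:identity}
\end{equation}
For forms that annihilate $v_s$ and $v_t$, this is
\cite[Proposition~4.7]{WZZ}. Much of the remaining work in that paper
goes into showing that the excess energy equals
$\frac12\langle|R_s|^2+|R_t|^2\rangle$. Our observation is that the
restriction on $\theta$ is unnecessary, because the $v_i$ are divergence
free. Once it is dropped, the energy identity follows from
\eqref{eq:identity} itself, applied to cutoffs of
$u_s\dif t-u_t\dif s$, where $u_i$ is the potential of $v_i$.

The original proof of the lower bound passes through nine auxiliary
statements. Ours uses two: the elliptic problem that defines the $v_i$,
and \eqref{eq:identity}. Table~\ref{tab:comparison} shows what replaces
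each step. From \cite{WZZ} we keep the residuals, the test forms that
detect curvature, the final Cauchy--Schwarz estimate, and the ordered and
radial transports. A small change in the ordered transport also gives the
optimal coefficient of $r^4$ (Proposition~\ref{prop:sharp}), which is left
open in the conclusions of \cite{WZZ}.

\begin{table}[tb]
\centering\small
\begin{tabularx}{\linewidth}{@{}XX@{}}
\toprule
Step in \cite{WZZ} & In this paper\\
\midrule
Fibrewise disintegration, kinetic projection, and barycentric flux,
leading to the energy identity (4.2, 2.1, 4.4, 2.4)
& One choice of $\theta$ in \eqref{eq:identity}\\[3pt]
Jointly Borel representatives (4.3)
& Not needed, since only iterated integrals occur\\[3pt]
Stokes formula by extension and smoothing of the sections, and the
curvature identity (4.6, 4.7)
& Identity \eqref{eq:identity}, from the symmetry of scalar mixed
derivatives\\[3pt]
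Radial coupling, used to exclude a zero denominator (4.5)
& Cartan's formula\\[3pt]
Variational equation, Gronwall's lemma, and variation of constants
(proof of 2.8)
& The fundamental theorem of calculus\\
\bottomrule
\end{tabularx}
\caption{The two proofs of Theorems~\ref{thm:bound}
and~\ref{thm:quartic}. Numbers in the left column refer to statements
in \cite{WZZ}. Both proofs trivialize the fibres and use elliptic theory
to define the $v_i$.}
\label{tab:comparison}
\end{table}

The underlying tools are classical. Jacobians are null Lagrangians
\cite{Ball}, and measures that annihilate null Lagrangians are studied in
\cite{BernardBessi,FantuzziTobasco}. The form $u_s\dif t-u_t\dif s$ plays
the role of the invariant integral in Weyl's field theory \cite{Weyl};
its coefficients correspond to the dual potentials of
\cite{Brenier,Lavenant2019}. The Frobenius obstruction has been extended
to Sobolev surfaces by Magnani \cite{Magnani} and to currents by Alberti,
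Massaccesi, and Stepanov \cite{AMS}. Our coordinates for the upper bounds
are the axial and radial gauges of gauge theory; see \cite{Uhlenbeck} for
the latter, and \cite{AbdelgalilGeorgiou} for holonomy in optimal
transport. Torsional rigidity \cite{PolyaSzego} arises from the same
minimization over gauges in the theory of weak magnetic fields
\cite[Section~3]{FournaisHelffer}.

Section~\ref{sec:results} contains the statements,
Section~\ref{sec:examples} evaluates the constants in examples, and
Section~\ref{sec:proofs} contains the proofs. Throughout, $i\in\{s,t\}$,
$e_s,e_t$ is the standard basis of $\R^2$, and $\Fl_V^\tau$ is the flow of
a vector field $V$. Wedge products are normalized by
$(a\wedge b)(V,W)=a(V)b(W)-a(W)b(V)$.

\section{Main Results}
\label{sec:results}
We recall the setting of \cite{WZZ}, largely in its notation, and then
state the two theorems and two complements.

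\subsection{Conditional measures and transport energies}

\begin{assumption}[Regular conditioning]
\label{ass:geometry}
$(\X,g)$ is a smooth Riemannian manifold without boundary, $p>0$ is a
smooth probability density on it, and $H:\X\to\R^2$ is smooth. Over an
open set $U^+\subset\R^2$, the map $H$ is a surjective proper submersion
with connected fibres. The set $U$ is nonempty, bounded, and open, and
$\overline U\subset U^+$.
\end{assumption}

This assumption is in force throughout. In \cite{WZZ} one also requires
$\X$ to be complete and connected, $U^+$ to be star-shaped, and $U$ to be
star-shaped and Lipschitz. The two theorems do not need these conditions.

Put $M_y=H^{-1}(y)$, $E=H^{-1}(U)$, $E^+=H^{-1}(U^+)$, and
$K=H^{-1}(\overline U)$; the set $K$ is compact. Vectors in
$\V=\ker\dd H$ are called vertical. A function of $y$, such as $s$ or $t$,
is also regarded as a function on $E^+$ by composition with $H$. The
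conditional laws are
\[
 \dd\mu_y=\frac{p}{Z(y)J_H}\dif\mathrm{vol}_{M_y},\qquad
 J_H=\sqrt{\det(\dd H\,\dd H^*)},
\]
with $Z(y)$ the normalizing constant. By the coarea formula, the measure
$\dd\mubar=\dd\mu_y\dif y$ has the smooth positive density $p/Z$ on $E^+$.
We write $\diver$ for the divergence with respect to $\mubar$, and $n_i$
for the field orthogonal to $\V$ with $\dd H(n_i)=e_i$.

\begin{proposition}[Local velocities]
\label{prop:velocities}
There is a unique smooth function $u_i$ on $E^+$, with mean zero under
every $\mu_y$, such that $v_i=n_i+\nabla_{M_y}u_i$ is divergence free.
Here $\nabla_{M_y}$ is the gradient along the fibres.
\end{proposition}

The equation $\diver v_i=0$ is the weighted Poisson equation that defines
$v_i$ in \cite{WZZ}. We shall use the three properties
\begin{equation}
 \dd H(v_i)=e_i,\qquad \diver v_i=0,\qquad
 g(v_i,W)=\dd u_i(W)\quad(W\in\V).
 \label{eq:velocities}
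\end{equation}
The local energy is $\Eloc=\frac12\int_E(|v_s|^2+|v_t|^2)\dif\mubar$.
Norms of tangent vectors and forms on $\X$ are those of $g$.

Embed a neighbourhood of $K$ smoothly in some $\R^N$. The space of
sections is
\[
 \mathcal S=\{\sigma\in H^1(U;\R^N):\sigma(y)\in M_y\text{ for a.e. }y\},
\]
with the strong $H^1$ topology. For a Borel probability $Q$ on
$\mathcal S$ we use the iterated integral
\[
 \av{G}=\int_{\mathcal S}\Bigl(\int_U G\dif y\Bigr)\dif Q(\sigma).
\]
Every integrand $G$ below is a polynomial of degree at most two in
$\partial_s\sigma(y),\partial_t\sigma(y)$, whose coefficients are
continuous functions of $\sigma(y)\in K$. An $H^1$-convergent sequence has
a subsequence that converges almost everywhere together with its
derivatives, under an $L^2$ majorant. The inner integral is therefore
continuous in $\sigma$, and no choice of representatives is involved.

\begin{definition}[Admissible laws and the gap]
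The class $\Qcoh$ is formed by the laws $Q$ with finite action
$\Aact(Q)=\frac12\langle|\partial_s\sigma|^2+|\partial_t\sigma|^2\rangle$
that satisfy
\begin{equation}
 \av{f(\sigma)}=\int_Ef\dif\mubar\qquad\text{for all }f\in C(K).
 \label{eq:marginals}
\end{equation}
The coherence gap is $\Dcoh=\inf_{Q\in\Qcoh}\Aact(Q)-\Eloc$, with
$\inf\emptyset=+\infty$.
\end{definition}

Since $y=H(\sigma(y))$, and continuous functions determine finite measures
on $K$, this is the class of \cite[Definition~2.3]{WZZ}. Finite action
makes all the averages $\langle G\rangle$ absolutely convergent.

\subsection{Curvature and the coherence gap}

The curvature $\Omega=[v_s,v_t]$ is vertical, because each $\dd H(v_i)$ is
constant. For a section $\alpha$ of $\V^*$, let $\widetilde\alpha$ be the
one-form that equals $\alpha$ on $\V$ and vanishes on $v_s$ and $v_t$.
For $\alpha\in C_c^1(E;\V^*)$ set
\begin{gather*}
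 I_\alpha=\Bigl|\int_E\alpha(\Omega)\dif\mubar\Bigr|,\qquad
 B_\alpha=\Bigl(\int_E\sum_i|\dd\widetilde\alpha(v_i,\cdot)|_{\V^*}^2
                \dif\mubar\Bigr)^{1/2},\\
 A_\alpha=\tfrac12\sup\bigl\{|\dd\widetilde\alpha(W,W')|:
        x\in E,\ W,W'\in\V_x,\ |W|,|W'|\le1\bigr\}.
\end{gather*}
By continuity, the supremum over $x$ is also a $\mubar$-essential supremum.

\begin{theorem}[Curvature lower bound; {\cite[Theorem~2.6]{WZZ}}]
\label{thm:bound}
For all $Q\in\Qcoh$ and $\alpha\in C_c^1(E;\V^*)$, we have
$\Aact(Q)\ge\Eloc$ and
\begin{equation}
 I_\alpha\le B_\alpha\sqrt{2(\Aact(Q)-\Eloc)}+2A_\alpha(\Aact(Q)-\Eloc).
 \label{eq:bound}
\end{equation}
Moreover, $B_\alpha>0$ unless $\alpha=0$, and
\begin{equation}
 \Dcoh\ge\sup_{\alpha:\,I_\alpha>0}
 \frac{2I_\alpha^2}
      {\bigl(B_\alpha+\sqrt{B_\alpha^2+4A_\alpha I_\alpha}\bigr)^2},
 \label{eq:gap-bound}
\end{equation}
where an empty supremum is zero. In particular, $\Dcoh>0$ as soon as some
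$I_\alpha$ is positive.
\end{theorem}

For the local statement, fix $y_0=(s_0,t_0)\in U$ and put
\[
 D=(-1,1)^2,\qquad U_r=y_0+rD,\qquad \kappa(y)=\|\Omega\|_{L^2(\mu_y)}.
\]
We write $\Aact_{U_r}$, $\Eloc(U_r)$, and $\Dcoh(U_r)$ for the quantities
above with $U_r$ in place of $U$. The ordered coupling $Q_r$ is the law of
the section $F(\cdot,z)$ over $U_r$, where $z$ has law $\mu_{y_0}$ and
\begin{equation}
 F(y,z)=\Fl_{v_t}^{\,t-t_0}\circ\Fl_{v_s}^{\,s-s_0}(z).
 \label{eq:ordered}
\end{equation}

\begin{theorem}[Quartic bounds; {\cite[Theorem~2.8]{WZZ}}]
\label{thm:quartic}
There are $r_*>0$ and $L<\infty$, determined by the data on a compact
neighbourhood of $M_{y_0}$, such that $\overline{U_{r_*}}\subset U$ and,
for $0<r\le r_*$, the law $Q_r$ is admissible on $U_r$ and
\begin{equation}
 0\le\Dcoh(U_r)\le\Aact_{U_r}(Q_r)-\Eloc(U_r)
 \le\tfrac23e^{2Lr}r^4\sup_{U_r}\kappa^2.
 \label{eq:upper}
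\end{equation}
If $\kappa(y_0)>0$, then for all sufficiently small $r$,
\begin{equation}
 \tfrac14\kappa(y_0)^2r^4\le\Dcoh(U_r)
 \le\Aact_{U_r}(Q_r)-\Eloc(U_r)\le\kappa(y_0)^2r^4.
 \label{eq:two-sided}
\end{equation}
\end{theorem}

In \cite{WZZ}, the constants $\frac14$ and $1$ in \eqref{eq:two-sided} are
replaced by unspecified constants that may depend on the data.

\subsection{Flatness and the leading coefficient}

The proofs of the two theorems do not use the next two statements. The
first is contained in \cite[Propositions~2.4 and~2.7]{WZZ}.

\begin{corollary}[Zero gap]
\label{cor:flat}
If $U$ is star-shaped, then $\Dcoh<\infty$, and $\Dcoh=0$ if and only if
$\Omega\equiv0$ on $E$. In that case exactly one $Q\in\Qcoh$ has action
$\Eloc$.
\end{corollary}

The second appears to be new. It involves the torsional rigidity of the
square,
\begin{equation}
 T=\sup_{0\ne\chi\in H_0^1(D)}
   \frac{\bigl(\int_D\chi\bigr)^2}{\int_D|\nabla\chi|^2}.
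 \label{eq:torsion}
\end{equation}

\begin{proposition}[Optimal leading coefficient]
\label{prop:sharp}
For every $y_0\in U$,
\[
 \lim_{r\to0}r^{-4}\Dcoh(U_r)=\tfrac12T\kappa(y_0)^2.
\]
\end{proposition}

\section{Examples}
\label{sec:examples}

\subsection{Explicit values of the coefficient}
The function $\chi(\xi)=(1-\xi_1^2)(1-\xi_2^2)$ has $\int_D\chi=16/9$ and
$\int_D|\nabla\chi|^2=256/45$. Hence
\begin{equation}
 T\ge5/9.
 \label{eq:T-lower}
\end{equation}
In the other direction, the proof of Proposition~\ref{prop:sharp} attaches
to each smooth function $\phi$ a coupling with excess
$\frac12J(\phi)\kappa(y_0)^2r^4+O(r^5)$, where
\begin{equation}
 J(\phi)=\int_D|(\xi_2,0)+\nabla\phi|^2\dif\xi.
 \label{eq:J}
\end{equation}
The $L^2$ product of $(\xi_2,0)+\nabla\phi$ with
$(-\partial_2\chi,\partial_1\chi)$ is $\int_D\chi$ for every
$\chi\in H_0^1(D)$, so $T\le J(\phi)$. The ordered coupling has $\phi=0$
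and $J/2=2/3$. The choice $\phi=-\xi_1\xi_2/2$ gives $J/2=1/3$, in line
with the halving observed numerically in \cite[Section~3.2]{WZZ}. Adding
$-\frac7{36}\xi_1\xi_2(\xi_1^2-\xi_2^2)$ to this choice gives
$J/2=38/135$. Thus $0.2777<T/2<0.2815$.

\subsection{A torus family}
For the densities $1+as\cos x_1+bt\cos(x_1+x_2)$ on the flat torus
$(\R/2\pi\mathbb Z)^2$, the computation in \cite[Proposition~3.1]{WZZ}
gives $\kappa(0)^2=3a^2b^2/20$. On squares centred at the origin, the gap
is therefore $\frac3{40}Ta^2b^2r^4+o(r^4)$.

\section{Proofs}
\label{sec:proofs}
After constructing the velocities, we prove \eqref{eq:identity} and obtain
Theorem~\ref{thm:bound} from two choices of test form. We then treat small
squares, and finally the two complements.

\subsection{Local velocities}

\begin{proof}[Proof of Proposition~\ref{prop:velocities}]
A proper submersion is locally trivial (Ehresmann's theorem). Locally in
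$y$, the fibres are therefore one closed connected manifold $M$, with a
metric and a density that depend smoothly on $y$. The divergence of a
vertical field is its $\mu_y$-divergence on each fibre. So the equation to
solve is $-\mathcal L_yu_i=\diver n_i$, where $\mathcal L_y$ is the
weighted Laplacian of $(M_y,\mu_y)$. The right side has mean zero on every
fibre, because
\[
 \int\eta\,\diver n_i\dif\mubar=-\int\partial_i\eta\dif y=0
 \qquad\text{for all }\eta\in C_c^\infty(U^+).
\]
For each $k\ge0$, the kernel of $\mathcal L_y:H^{k+2}(M)\to H^k(M)$
consists of the constants, and its range consists of the functions of
$\mu_y$-mean zero \cite[Chapter~5]{Taylor}. Hence
$P_yu=-\mathcal L_yu+\int u\dif\mu_y$ is an isomorphism between these
spaces, and $u_i=P_y^{-1}\diver n_i$ is the unique solution of mean zero.
The operator $P_y$ is smooth in $y$, and so is its inverse. Thus $u_i$ is
smooth in $y$ with values in every $H^k(M)$, and hence jointly smooth.
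\end{proof}

\subsection{One identity and two test forms}

Let $\sigma\in\mathcal S$. The Sobolev chain rule, applied through a
tubular projection, shows that $\partial_i\sigma$ is almost everywhere
tangent to $\X$, and that $f\circ\sigma\in H^1(U)$ with
$\partial_i(f\circ\sigma)=\dd f(\partial_i\sigma)$ whenever $f$ is $C^1$
near $K$. Taking $f=H$, we see that the residuals
\[
 R_i=\partial_i\sigma-v_i(\sigma)
\]
are vertical. Inside $\langle\cdot\rangle$, all fields and forms are
evaluated at $\sigma(y)$.

\begin{lemma}[Integration by parts]
\label{lem:identity}
Identity \eqref{eq:identity} holds for every $Q\in\Qcoh$ and every $C^1$
one-form $\theta$ with compact support in $E$.
\end{lemma}

\begin{proof}
We average $\dd\theta$ on two pairs of vectors. First,
\[
 \dd\theta(v_s,v_t)=v_s(\theta(v_t))-v_t(\theta(v_s))-\theta(\Omega).
\]
The first two terms on the right have zero $\mubar$-integral, since
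$\diver v_i=0$. By \eqref{eq:marginals},
\begin{equation}
 \av{\dd\theta(v_s,v_t)}=-\int_E\theta(\Omega)\dif\mubar.
 \label{eq:fields}
\end{equation}

Second, write $\theta=\sum_{k=1}^Na_k\dif x^k$, where the $x^k$ are the
coordinates of $\R^N$ and $a_k\in C_c^1(E)$ is the value of $\theta$ on the
tangential projection of the $k$th basis vector. Then
$\dd\theta=\sum_k\dd a_k\wedge\dd x^k$. By the chain rule,
$\dd\theta(\partial_s\sigma,\partial_t\sigma)$ is a sum of terms
\[
 \partial_sf\,\partial_th-\partial_tf\,\partial_sh,
 \qquad f=a_k\circ\sigma,\quad h=x^k\circ\sigma.
\]
Here $h\in H^1(U)$, and $f\in H_0^1(U)$ because it vanishes outside the
compact set $H(\supp\theta)$. Such a term has integral zero over $U$.
Indeed, for $f\in C_c^\infty(U)$ both products integrate to
$-\int_Uh\,\partial_s\partial_tf$, and both integrals are continuous in
$f\in H_0^1(U)$. Therefore
\begin{equation}
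 \av{\dd\theta(v_s+R_s,v_t+R_t)}=0.
 \label{eq:sections}
\end{equation}
Subtracting \eqref{eq:fields} from \eqref{eq:sections} gives
\eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Put $\rho=\langle|R_s|^2+|R_t|^2\rangle^{1/2}$.

\textit{Step 1: the form $\theta=\eta\,(u_s\dif t-u_t\dif s)$, with
$\eta\in C_c^\infty(U)$.}
This form has compact support, since $H$ is proper, and
$\dd\theta=\dd(\eta u_s)\wedge\dd t-\dd(\eta u_t)\wedge\dd s$. The forms
$\dd s,\dd t,\dd\eta$ vanish on vertical vectors. Hence
$\theta(\Omega)=0$ and $\dd\theta(R_s,R_t)=0$, while \eqref{eq:velocities}
gives
\[
 \dd\theta(R_s,v_t)=\eta\,g(v_s,R_s),\qquad
 \dd\theta(v_s,R_t)=\eta\,g(v_t,R_t).
\]
Insert these in \eqref{eq:identity} and let $\eta\to1$ pointwise, with
$0\le\eta\le1$. Dominated convergence yields
$\langle g(v_s,R_s)+g(v_t,R_t)\rangle=0$. Expanding $|v_i+R_i|^2$ and
using \eqref{eq:marginals}, we obtain
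\begin{equation}
 \Aact(Q)-\Eloc=\tfrac12\rho^2.
 \label{eq:energy}
\end{equation}

\textit{Step 2: the form $\theta=\widetilde\alpha$.}
The left side of \eqref{eq:identity} now has absolute value $I_\alpha$. By
Cauchy--Schwarz and \eqref{eq:marginals}, the two terms linear in the
residuals contribute at most $B_\alpha\rho$. The last integrand is at most
$2A_\alpha|R_s||R_t|\le A_\alpha(|R_s|^2+|R_t|^2)$ in absolute value. So
\[
 I_\alpha\le B_\alpha\rho+A_\alpha\rho^2,
\]
which is \eqref{eq:bound}. When $B_\alpha>0$, this inequality is
equivalent to
$\rho\ge2I_\alpha/(B_\alpha+\sqrt{B_\alpha^2+4A_\alpha I_\alpha})$. In view
of \eqref{eq:energy}, this gives \eqref{eq:gap-bound} once we know that
$B_\alpha=0$ forces $\alpha=0$.

Suppose then that $B_\alpha=0$, so that $\dd\widetilde\alpha(v_s,\cdot)$
vanishes on $\V$ by continuity. If $W$ is vertical, so is
$W_\tau=\dd\Fl_{v_s}^\tau(W)$. Since $\widetilde\alpha(v_s)=0$, Cartan's
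formula gives
$\frac{\dd}{\dd\tau}\alpha(W_\tau)=\dd\widetilde\alpha(v_s,W_\tau)=0$. The
coordinate $s$ grows at unit speed along the trajectory, which must
therefore leave the compact support of $\alpha$. Hence $\alpha(W)=0$.
\end{proof}

\subsection{The small-square action bounds}

We use Liouville's theorem in the following form. Let $V$ be a smooth
divergence-free field on $E^+$ for which $\dd H(V)=a$ is constant. If the
segment $[y,y+a]$ lies in $U^+$, then
\begin{equation}
 \Fl_V^1:M_y\to M_{y+a}\ \text{ is a diffeomorphism that sends $\mu_y$ to
 $\mu_{y+a}$.}
 \label{eq:liouville}
\end{equation}
Indeed, by properness the flow exists in both directions over this segment
and over nearby parallel ones. It preserves $\dd\mubar=\dd\mu_y\dif y$ and
covers a translation. It therefore matches the conditional laws for almost
every nearby $y$, and for every such $y$ by continuity.

\begin{proof}[Proof of Theorem~\ref{thm:quartic}]
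Translate so that $y_0=0$, and choose $r_*$ with
$\overline{U_{2r_*}}\subset U$.

\textit{Upper bound.}
By \eqref{eq:liouville}, the map $F$ in \eqref{eq:ordered} is a
diffeomorphism from $U_{2r_*}\times M_0$ onto $H^{-1}(U_{2r_*})$; its
inverse runs the two flows backwards. We use it as a system of
coordinates $(s,t,z)$. Every $\mu_y$ then becomes $\mu_0$, and $Q_r$ becomes
the law of the constant section $y\mapsto(y,z)$ with $z\sim\mu_0$. In
particular, $Q_r$ is admissible.

By construction, $v_t=\partial_t$ and $v_s=\partial_s-\Gamma$, where
$\Gamma$ is vertical and vanishes for $t=0$. Thus
$\Omega=[\partial_s-\Gamma,\partial_t]=\partial_t\Gamma$, and in the fixed
vector space $T_zM_0$ we have
\begin{equation}
 \Gamma(s,t,z)=\int_0^t\Omega(s,\tau,z)\dif\tau.
 \label{eq:gauge}
\end{equation}
Let $|\cdot|_y$ be the norm on $TM_0$ given by the metric of $M_y$. By
compactness and homogeneity, $|\partial_t\log|W|_y|$ is bounded by some
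$L$ for $y\in\overline{U_{r_*}}$ and $W\ne0$. Hence
$|W|_{(s,t)}\le e^{L|t-\tau|}|W|_{(s,\tau)}$, and Minkowski's inequality
in \eqref{eq:gauge} gives
\[
 \|\Gamma\|_{L^2(\mu_y)}\le e^{Lr}|t|\sup_{U_r}\kappa\qquad(y\in U_r).
\]
A constant section has residuals $R_s=\Gamma$ and $R_t=0$. Now
\eqref{eq:upper} follows from \eqref{eq:energy} on $U_r$ and
$\frac12\int_{U_r}t^2\dif y=\frac23r^4$.

\textit{Lower bound.}
Assume $\kappa_0=\kappa(0)>0$. Fix $\chi\in C_c^\infty(D)$ with
$\int_D\chi>0$, and take $\alpha=\chi_r\beta$, where $\chi_r(y)=\chi(y/r)$
and $\beta=g(\Omega,\cdot)|_\V$. Then
\[
 \dd\widetilde\alpha=\dd\chi_r\wedge\widetilde\beta
                     +\chi_r\dif\widetilde\beta.
\]
The second term is bounded uniformly in $r$. The first vanishes on
vertical pairs, and equals $(\partial_i\chi_r)\,g(\Omega,W)$ on $(v_i,W)$
for vertical $W$. Substituting $y=r\xi$, we find, as $r\to0$,
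\[
 r^{-2}I_\alpha\to\kappa_0^2\int_D\chi,\qquad
 B_\alpha^2\to\kappa_0^2\int_D|\nabla\chi|^2,\qquad A_\alpha=O(1).
\]
Insert this in \eqref{eq:gap-bound} on $U_r$ and take the supremum over
$\chi$. Since $C_c^\infty(D)$ is dense in $H_0^1(D)$, definition
\eqref{eq:torsion} gives
\begin{equation}
 \liminf_{r\to0}r^{-4}\Dcoh(U_r)\ge\tfrac12T\kappa_0^2.
 \label{eq:liminf}
\end{equation}
We have $T/2>1/4$ by \eqref{eq:T-lower}. So \eqref{eq:liminf},
\eqref{eq:upper}, and the continuity of $\kappa$ prove
\eqref{eq:two-sided}.
\end{proof}

\subsection{Flatness and the leading coefficient}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
If $\Omega(x)\ne0$ at some $x\in E$, take
$\alpha=\eta\,g(\Omega,\cdot)|_\V$ with $0\le\eta\in C_c^\infty(U)$ and
$\eta(H(x))>0$. Then $I_\alpha>0$, and so $\Dcoh>0$.

For the other assertions, let $0$ be a star centre of $U$. The set
$U'=\{a:[0,a]\subset U^+\}$ is open and contains $\overline U$. By
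\eqref{eq:liouville}, the map $(a,z)\mapsto\Fl^1_{a_sv_s+a_tv_t}(z)$ gives
coordinates $U'\times M_0$ on $H^{-1}(U')$ in which every $\mu_y$ is
$\mu_0$. The constant sections with $z\sim\mu_0$ form an admissible law,
so $\Dcoh<\infty$.

Write $v_i=\partial_i-\Gamma_i$ in these coordinates, with $\Gamma_i$
vertical. By construction, the field $X=s\partial_s+t\partial_t$ equals
$sv_s+tv_t$. If $\Omega\equiv0$ on $E$, the two expressions for $X$ give
$[X,\partial_i]=-\partial_i$ and $[X,v_i]=-v_i$ there. Thus
$[X,\Gamma_i]=-\Gamma_i$, which says that $\tau\Gamma_i(\tau y,z)$ is
constant in $\tau\in[0,1]$. Hence $\Gamma_i=0$ on $E$, and the residuals
of any section are the derivatives of its $M_0$-component. Since $U$ is
connected, \eqref{eq:energy} shows that an admissible law has action
$\Eloc$ exactly when it is carried by constant sections. By
\eqref{eq:marginals}, the constant then has law $\mu_0$.
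\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We return to the coordinates of the proof of Theorem~\ref{thm:quartic}.
Inequality \eqref{eq:liminf} is trivial when $\kappa_0=0$, so only the
upper limit remains.

The bracket $\Omega$ of two divergence-free fields is divergence free. By
\eqref{eq:liouville} with $a=0$, the flow of $\Omega_0=\Omega|_{M_0}$
preserves $\mu_0$. For $\phi\in C^\infty(\R^2)$ and $z\sim\mu_0$, the
sections
\[
 y\mapsto(y,z_y),\qquad z_y=\Fl_{\Omega_0}^{\,r^2\phi(y/r)}(z),
\]
therefore form an admissible law on $U_r$. By \eqref{eq:gauge}, their
residuals at $y=r\xi$ are
\[
 R_s=r\bigl(\xi_2+\partial_1\phi(\xi)\bigr)\Omega_0(z_y)+O(r^2),\qquad
 R_t=r\,\partial_2\phi(\xi)\,\Omega_0(z_y),
\]
uniformly in $\xi\in D$ and $z\in M_0$. Each $z_y$ has law $\mu_0$, and
$|\cdot|_y=(1+O(r))|\cdot|_0$. So \eqref{eq:energy} shows that the excess
is $\frac12J(\phi)\kappa_0^2r^4+O(r^5)$, with $J$ as in \eqref{eq:J}.

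It remains to check the classical inequality $\inf J\le T$. Let
$\psi\in H_0^1(D)$ solve $-\Delta\psi=1$. Then
$\int_D\chi=\int_D\nabla\psi\cdot\nabla\chi$ for all $\chi\in H_0^1(D)$,
so $T=\int_D|\nabla\psi|^2$. The $L^2$ field
$(-\partial_2\psi-\xi_2,\ \partial_1\psi)$ has curl $\Delta\psi+1=0$. A
curl-free $L^2$ field on a square is the gradient of some
$\phi\in H^1(D)$ \cite[Chapter~I, Section~2]{GiraultRaviart}, and this
$\phi$ has $J(\phi)=T$. Finally, $J$ is continuous on $H^1(D)$, and
restrictions of smooth functions on $\R^2$ are dense there.
\end{proof}

\section{Conclusions}
The curvature bound of \cite{WZZ} follows from comparing the average of an
exact two-form on the local velocities with its average on the derivatives
of a random section. A one-form that vanishes on vertical vectors gives
the energy identity, and one that vanishes on the local velocities gives
the curvature estimate. On small squares this estimate is asymptotically
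exact, and its value is approached by combining the ordered transport with
the flow of the curvature. We have not addressed the regularity of
minimizing laws when the curvature is nonzero.

\section*{Declarations}
\paragraph{AI assistance.}
This manuscript, including its proofs, was written by an AI system.

\end{document}
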